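# THE COMPLEXITY OF M-STATIONARITY MULTIPLIERS AND DESCENT DIRECTIONS FOR DISJUNCTIVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flegel, Kanzow and Outrata proved that a linearized disjunctive program has a feasible descent direction or an M-stationarity multiplier. We show that finding one of the two is PLS-complete when the constraint set is a product of explicitly given unions of rational polyhedral cones. Each half of the task is hard on its own, even under the generalized Mangasarian-Fromovitz constraint qualification. Computing a multiplier at a known global minimizer is PLS-hard for programs with linear constraints, complementarity constraints and one further disjunction of polynomial size. Computing a descent direction at a point known not to be M-stationary is PLS-hard for complementarity constraints together with one disjunction of 42 cones in $\mathbb R^{13}$. It is also PLS-hard for overlapping complementarity constraints whose conflict graph has connected components of bounded size. If every disjunction has at most two terms, as in a standard MPEC, the problem lies in PPAD ∩ PLS.

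**Key Words.** disjunctive programs, mathematical programs with equilibrium constraints, M-stationarity, theorems of the alternative, total search problems, PLS-completeness.

## 1 Introduction

In nonlinear programming, the first order optimality condition is also an algorithm. At any feasible point, one linear program delivers either KKT multipliers or a descent direction for the linearized problem.

For disjunctive programs, which include mathematical programs with equilibrium constraints (MPECs), the corresponding condition is M-stationarity. Flegel, Kanzow and Outrata [7] showed that it holds at local minimizers under a Guignard-type constraint qualification. At the core of their result is a nonconvex analogue of the Farkas lemma: if the linearized program has no descent direction, then it has an M-multiplier. Their proof uses the limiting normal cone calculus and does not construct the multiplier.

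Constructive proofs came later. Gfrerer [8] gave an active set method for MPECs. Benko and Gfrerer [1] pointed out the combinatorial difficulty of verifying M-stationarity and proposed a finite method for general products of disjunctions. It solves a sequence of convex quadratic programs and returns a descent direction or a multiplier. For complementarity constraints, Harder obtained the multiplier by an extremal argument [9] and by the Poincaré-Miranda theorem [10]. None of these arguments gives a polynomial bound on the running time.

Known lower bounds concern different tasks. Hardness results for *testing* stationarity, such as [17], do not transfer. Our task always has an efficiently checkable answer, so it is not NP-hard unless NP = coNP [14]. In hardness results for *finding* stationary points, such as [5], the unknown is the point. Here the point is given.

We prove that the alternative of [7] is complete for the class PLS of local search problems [11]. It therefore admits a polynomial algorithm if and only if every problem in PLS does. For programs with linear data and a product of polyhedral disjunctions, the results are as follows.

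1. Computing an M-multiplier at a known global minimizer is PLS-hard (Theorem 3.9). Besides linear and complementarity constraints, the instances have one disjunction of polynomial size.
2. Computing a descent direction at a point known not to be M-stationary is PLS-hard (Theorem 3.6). Here the additional disjunction has fixed dimension and a fixed number of terms. It can be replaced by linear equations and a bounded number of overlapping complementarity conditions (Theorem 4.1).
3. If every disjunction has at most two terms, the problem lies in PPAD ∩ PLS (Theorem 4.2). Thus the first two results do not extend to standard MPECs unless PLS ⊆ PPAD.

Both hardness results hold under the generalized Mangasarian-Fromovitz constraint qualification.

The main obstacle is that a limiting normal to a product may use an unrelated base point in each factor. If a circuit is encoded by complementarity constraints, a multiplier can therefore correspond to an evaluation in which the gates disagree with each other. A reduction has to exclude all spurious multipliers of this kind. We do so with two copies of a local search, each of which can relax the constraint imposed on the other, whatever values the circuits return.

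Some ingredients are borrowed. Membership in PLS is essentially contained in the method of [1]. Extracting bits by piecewise linear gates is familiar from [2]. Letting two copies of a circuit take turns, as we do inside each search, goes back to [13, 16]. Theorem 4.2 builds on the fixed point idea of [10].

Section 2 states the search problem. Section 3 proves the results for disjunctive programs, and Section 4 treats complementarity constraints. Section 5 lists what remains open.

We write $K^\circ$ for the polar of a cone $K$, and $\psi'(y;e)$ for the directional derivative of a convex function $\psi$. Unmarked norms are maximum norms. All data are rational and encoded in binary.

## 2 Preliminaries

Let $\Sigma$ be a union of finitely many convex polyhedral cones, called its *components*. We denote the contingent, Fréchet normal and limiting normal cones by $T_\Sigma$, $\hat N_\Sigma$ and $N_\Sigma$, see [15]. One has

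$$
\hat N_\Sigma(y)=\bigcap_{K\ni y}\big(K^\circ\cap y^\perp\big),\qquad N_\Sigma(0)=\bigcup_{y\in\Sigma}\hat N_\Sigma(y), \tag{1}
$$

where $K$ runs through the components containing $y$. The second formula holds because $\hat N_\Sigma(y)$ takes finitely many values and is invariant under positive scaling of $y$. By the first, $\lambda\in\hat N_\Sigma(y)$ exactly when $y$ locally maximizes $\lambda^T(\cdot)$ on $\Sigma$. Both normal cones of a product are the products of those of the factors.

Consider a smooth objective $f$ and a smooth constraint map $F$ whose values must lie in a product of finite unions of convex polyhedra. Linearization at a feasible point $\hat z$ gives

$$
\text{minimize } c^Tz\quad\text{subject to}\quad Az\in\Lambda=\Lambda_1\times\dots\times\Lambda_p, \tag{2}
$$

where $c=\nabla f(\hat z)$, $A=\nabla F(\hat z)$, and each *block* $\Lambda_i$ is a finite union of convex polyhedral cones. We study (2) at the origin, where it is its own linearization.

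**Definition 2.1** *A* descent direction *of (2) is a feasible $z$ with $c^Tz<0$. An* M-multiplier *is a vector $\lambda\in N_\Lambda(0)$ with $c+A^T\lambda=0$. The origin is* M-stationary *if an M-multiplier exists. The* generalized Mangasarian-Fromovitz constraint qualification (GMFCQ) *holds if $\lambda=0$ is the only element of $N_\Lambda(0)$ with $A^T\lambda=0$.*

The Guignard condition of [7] is automatic for (2). The main theorem of that paper therefore gives the following.

**Theorem 2.2** ([7]) *Every program (2) has a descent direction or an M-multiplier.*

**Definition 2.3** *An instance of* M-ALTERNATIVE *consists of $c$, $A$, and a system of linear inequalities for each component of each block. A solution is either a descent direction, or an M-multiplier $\lambda$ together with some $y\in\Lambda$ such that $\lambda\in\hat N_\Lambda(y)$.*

The point $y$ makes the answer checkable by linear programming. Our lower bounds do not use it.

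The class PLS consists of the search problems that reduce in polynomial time to the following one, cf. [11, 5].

> LOCALOPT. Given Boolean circuits for maps $P,S:\{0,\dots,N-1\}\to\{0,\dots,N-1\}$, where $N=2^\ell\ge2$, find $k$ with $P(S(k))\le P(k)$.

We say that a problem is PLS-hard *under an assumption* if LOCALOPT reduces to it by a reduction that produces only instances satisfying the assumption.

A *network* with input $\xi$ is a sequence of gates
$$r_j=\max\{0,l_j(\xi,r_1,\dots,r_{j-1})\}$$
with affine $l_j$, together with outputs that are affine in $(\xi,r)$. Networks can form minima, maxima and absolute values. Replacing AND, OR and NOT by $\min$, $\max$ and $1-(\cdot)$ extends a Boolean circuit to a network whose wires take values in $[0,1]$ whenever its inputs do.

Multiplying all constant terms by an additional input $g$ makes a network *homogeneous*. If it computed $\Phi(\xi)$ before, it now computes $g\Phi(\xi/g)$ for $g>0$. We write a homogeneous network into (2) by introducing its gates as variables, subject to

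$$
(r_j,\ r_j-l_j)\in\mathcal C:=\{(a,b)\in\mathbb R^2_+\mid ab=0\}. \tag{3}
$$

By (1), $N_{\mathcal C}(0)$ is the union of $\mathbb R^2_-$ and the two coordinate axes. In particular,

$$
(\nu,\nu')\in N_{\mathcal C}(0),\quad \nu+\nu'=0\quad\Longrightarrow\quad \nu=\nu'=0. \tag{4}
$$

## 3 The Disjunctive Program

We begin with the upper bound. Its proof is a version of the method in [1], and its dual form is close to the argument in [9].

**Proposition 3.1** M-ALTERNATIVE *belongs to PLS.*

**Proof.** Let $\alpha$ select one component in each block, and let $\Lambda(\alpha)$ be their product. Consider the convex quadratic program
$$
\varphi(\alpha):=\inf\{c^Tz+\tfrac12\|Az-y\|_2^2\mid z\in\mathbb R^n,\ y\in\Lambda(\alpha)\}.
$$
If some descent direction has $Az\in\Lambda(\alpha)$, a linear program finds one. Then $\varphi(\alpha)=-\infty$, and we call $\alpha$ terminal.

Otherwise the Farkas lemma gives $\bar\lambda\in\Lambda(\alpha)^\circ$ with $c+A^T\bar\lambda=0$, whence $\varphi(\alpha)\ge-\frac12\|\bar\lambda\|_2^2$. An optimal pair $(z,y)$ then exists and can be computed in polynomial time [12]. The vector $\lambda=Az-y$ satisfies $c+A^T\lambda=0$ and $\lambda\in\hat N_{\Lambda(\alpha)}(y)$. If $\lambda\in\hat N_\Lambda(y)$, we have a solution and again call $\alpha$ terminal.

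If $\alpha$ is not terminal, then by (1) some block $i$ has a component $K\ni y_i$ with $\lambda_i\notin\hat N_K(y_i)$. Let the successor $\alpha'$ select $K$ in that block and agree with $\alpha$ elsewhere. The pair $(z,y)$ is feasible but not optimal for $\alpha'$, so $\varphi(\alpha')<\varphi(\alpha)$. Terminal selections are their own successors.

The finite values of $-\varphi$ are nonnegative rationals of polynomial length. Scaling and rounding turns them into positive integer potentials and preserves strict inequalities. We give the value $+\infty$ the largest potential. Strings that encode no selection get potential zero and a fixed selection as successor. The solutions of this LOCALOPT instance are the terminal selections. □

Both reductions below produce programs with one distinguished block $\Sigma$. Its coordinates are of two kinds. The *inputs* are variables of the program. The *outputs* are outputs of homogeneous networks fed by some of the inputs. Each network has its own gate variables, which occur only in its constraints (3) and in its outputs.

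Each component of $\Sigma$ is described by two kinds of constraints:

- *plain constraints*, which define a polyhedral cone in the inputs alone;
- *reading constraints* $\psi\le0$, where $\psi$ is a maximum of linear forms in the inputs and outputs.

We also fix a linear form $h$ in the inputs. The plain constraints of each component must imply $h\ge0$, and each component must contain a point with $h>0$.

**Definition 3.2** *A* move *at $y\in\Sigma$ is a vector $e$, possibly zero, with zero output part and $h(e)\ge0$, for which there is a component $K\ni y$ such that*

*(a) $e$ is tangent at $y$ to the plain constraints of $K$;*

*(b) $\psi'(y;e)<0$ for every reading constraint of $K$ that is active at $y$;*

*(c) if $e$ alters an input of a network, then no output of that network occurs in the constraints of $K$.*

Suppose now that

$$
\lambda_0\ge0,\qquad \lambda\in N_\Lambda(0),\qquad \lambda_0c+A^T\lambda=0. \tag{5}
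$$

Let $\mu=(\mu^{\rm in},\mu^{\rm out})$ be the part of $\lambda$ that belongs to $\Sigma$. The equations in (5) for the input variables read

$$
\mu^{\rm in}+\zeta+\chi=0. \tag{6}
$$

Here $\zeta$ collects the terms coming from $\mu^{\rm out}$ and the gate multipliers. The vector $\chi$ collects those coming from the objective and from all other constraints. The next lemma controls the multipliers without any information about what the networks compute.

**Lemma 3.3** *Let (5) hold, and suppose that every $y\in\Sigma$ with $h(y)>0$ has a move $e$ with $\chi^Te\le0$. Then $\mu^{\rm out}$ and all gate multipliers vanish, and $\mu^{\rm in}=-\chi$. Moreover, there is a component $K$ such that $\chi^Td\ge0$ for every input vector $d$ satisfying the plain constraints of $K$.*

**Proof.** We first find $y\in\Sigma$ with $h(y)>0$ such that

$$
\mu^Td\le0\quad\text{for all components }K\ni y\text{ and all }d\in T_K(y)\text{ with }h(d)\ge0. \tag{7}
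$$

By (1), $\mu\in\hat N_\Sigma(y^0)$ for some $y^0$. If $h(y^0)>0$, take $y=y^0$. Otherwise let $U$ be the union of the components containing $y^0$. Since $\mu$ is nonpositive on $U$, it attains a maximum $-\eta\le0$ on $U\cap\{h=1\}$, say at $y^1$. The form $\mu+\eta h$ is nonpositive on $U$ and vanishes at $y=y^1+Ly^0\in U$ for every $L>0$. For large $L$, this point lies in no component that misses $y^0$, because $y/L\to y^0$. Hence $\mu+\eta h\in\hat N_\Sigma(y)$, which gives (7).

Next, if the multipliers of all outputs of a network vanish, then so do those of its gates. Indeed, once the multipliers of the gates after $r_j$ vanish, the equation in (5) for $r_j$ says that the two multipliers of (3) sum to zero. The claim follows from (4) by backward induction.

Let $e$ be a move at $y$ with $\chi^Te\le0$, and let $K$ be its component. Consider a network with an input altered by $e$. By (c), $T_K(y)$ contains the coordinate axes of its outputs. By (7), their multipliers vanish, and hence so do those of its gates. Therefore $\zeta^Te=0$, and (6) yields $\mu^Te=-\chi^Te\ge0$.

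Let $d$ have an input part satisfying the plain constraints of $K$ and an arbitrary output part. By (a), (b) and the sublinearity of $\psi'(y;\cdot)$, we have $d+Le\in T_K(y)$ for large $L$. Thus (7) gives
$$\mu^Td\le-L\mu^Te\le0.$$
Taking zero as the input part shows that $\mu^{\rm out}=0$. Consequently all gate multipliers vanish, $\zeta=0$, and $\mu^{\rm in}=-\chi$. The displayed inequality now gives the last assertion. □

For the rest of this section, fix an instance of LOCALOPT. Fix also a Boolean circuit, the *verifier*, that accepts $k$ exactly when $P(S(k))\le P(k)$. We build it from NOT gates and from AND gates with two distinct arguments. Let $w\ge2$ be its number of wires, inputs included, and put

$$
\delta=\frac1{4Nw},\qquad B=3N+1,\qquad \bar x_k=\frac{2k+1}{2N}\quad(0\le k<N).
$$

**Lemma 3.4** *One can construct in polynomial time networks for functions $V,Q:[0,1]\to\mathbb R$ and $\beta:[0,1]\to[0,1]^\ell$ with the following properties.*

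*(a) $V\le B$ and $2\delta\le Q\le1-2\delta$.*

*(b) If $V(x)>0$, then $\beta(x)$ is the binary representation of an integer $k(x)$, and*
$$V(x)\le3P(k(x))+4,\qquad Q(x)=\bar x_{S(k(x))}.$$

*(c) If $|x-\bar x_k|\le\delta$, or if $k=0$ and $x\le\delta$, then $V(x)=3P(k)+4$.*

**Proof.** Set $\xi_0=x$ and, for $j=1,\dots,\ell$,
$$
a_j=2\xi_{j-1}-1,\qquad \beta_j=\min\{1,\max\{0,a_j/\delta\}\},\qquad \xi_j=2\xi_{j-1}-\beta_j.
$$
Extend the circuits for $P$ and $S$ to networks, and sum their output bits with the appropriate powers of two. This gives $\tilde P,\tilde S:[0,1]^\ell\to[0,N-1]$. Define
$$
V=\min\Big\{3\tilde P(\beta)+4,\ B\big(\min_j|a_j|/\delta-1\big)\Big\},\qquad Q=\frac{2\tilde S(\beta)+1}{2N}.
$$
Part (a) is immediate. If $V(x)>0$, then all $|a_j|>\delta$. Hence $\beta$ is a 0-1 vector, and (b) follows.

In (c), the point $x$ has distance at least $\delta$ from every $i/N$ with $0<i<N$. If $\beta_1,\dots,\beta_{j-1}\in\{0,1\}$, then $a_j=2^j(x-i/N)$ for such an $i$. Thus $|a_j|\ge2\delta$, and $\beta_j$ is $1$ or $0$ according to the sign of $a_j$. By induction, $\beta$ consists of the first $\ell$ binary digits of $x$, so it represents $k$. The second term in the definition of $V$ is at least $B$, which proves (c). □

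A *searcher* is a tuple $(g,x_1,x_2,v_1,v_2,q_1,q_2)$. Its inputs are a *scale* $g$ and two *addresses* $x_1,x_2\in[0,g]$. The outputs $v_i,q_i$ come from a homogeneous network for $(V,Q)$ fed by $(g,x_i)$. A searcher with $g>0$ is *exact* if
$$v_i=gV(x_i/g),\qquad q_i=gQ(x_i/g)\qquad(i=1,2).$$
At feasible points of our programs, searchers with $g>0$ are exact. At an arbitrary point of $\Sigma$ they need not be.

For $i\in\{1,2\}$, write $i'=3-i$. We define three *scores*
$$
W_0=2g-x_1,\qquad W_i=v_i-|x_{i'}-q_i|,
$$
two *success tests*
$$
\rho_i=\max\{|x_{i'}-q_i|,\ g-v_i,\ v_{i'}-v_i-g\},
$$
and five *fault tests*

$$
\max\{x_1,v_1-3g\},\qquad q_1,\qquad q_2,\qquad g-q_1,\qquad g-q_2. \tag{8}
$$

The scores are concave, the tests are convex, and $W_0\ge g$.

**Lemma 3.5** *Consider a searcher with $g>0$.*

*(a) If it is exact, then all scores are at most $Bg$ and all fault tests exceed $\delta g$. If moreover $\rho_i\le\delta g$, then $k(x_1/g)$ and $k(x_2/g)$ are both defined, and $k(x_i/g)$ solves* LOCALOPT.

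*(b) Let the outputs be arbitrary, let all seven tests be positive, and let $W_j$ be a largest score. Then one address can be moved within $[0,g]$ so that $W_j$ increases at unit rate, and the outputs belonging to that address do not occur in $W_j$.*

**Proof.** By homogeneity, assume $g=1$.

(a) Lemma 3.4(a) bounds the scores and the last four fault tests. If $x_1\le\delta$, then $v_1\ge4$ by Lemma 3.4(c), so the first fault test also exceeds $\delta$.

Let $\rho_i\le\delta$. Then $v_i>0$, so $k=k(x_i)$ is defined and $|x_{i'}-\bar x_{S(k)}|\le\delta$. Hence
$$
3P(S(k))+4=v_{i'}\le v_i+1+\delta\le3P(k)+5+\delta.
$$
In particular $v_{i'}>0$, so $k(x_{i'})$ is defined. Integrality gives $P(S(k))\le P(k)$.

(b) Positivity of the fault tests gives $q_1,q_2\in(0,1)$. If $j=0$, then $W_1\le W_0\le2$ implies $v_1\le3$. The first fault test then forces $x_1>0$, and we decrease $x_1$.

If $j=i\in\{1,2\}$, then $v_i\ge W_i\ge W_0\ge1$ and $v_{i'}\le W_{i'}+1\le v_i+1$. Thus $\rho_i>0$ forces $x_{i'}\ne q_i$, and we move $x_{i'}$ towards $q_i$. □

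A searcher can thus raise its largest score until one of its tests becomes nonpositive. We now let the score of each of two searchers serve as the tolerance for the tests of the other.

**Theorem 3.6** *Finding a descent direction of (2) is PLS-hard under the following assumptions: GMFCQ holds, the origin is not M-stationary, one block is a union of 42 convex polyhedral cones in $\mathbb R^{13}$, and all other blocks equal $\mathcal C$.*

**Proof.** Take two searchers with a common scale $g$, and put $h=g$. The block $\Sigma\subset\mathbb R^{13}$ has one component for each ordering $(s,t)$ of the searchers, each of the seven tests $\sigma$, and each $j\in\{0,1,2\}$. Its plain constraints say that all four addresses lie in $[0,g]$. Its only reading constraint is

$$
\sigma(s)\le\frac\delta B\,W_j(t). \tag{9}
$$

Each component contains a point with $g=1$: set the addresses to zero and choose the outputs so that $\sigma(s)\le0\le W_j(t)$. The program minimizes $-g$ subject to this block and the constraints (3) of the four networks.

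A descent direction has $g>0$, and both searchers are exact. By (9) and Lemma 3.5(a), some test satisfies $\sigma(s)\le\delta g$. It must be a success test, so we obtain a solution of LOCALOPT.

Now let $y\in\Sigma$ be any point with $g>0$, satisfying (9). We may assume that $W_j(t)$ is a largest score of $t$. If all tests of $t$ are positive, Lemma 3.5(b) provides a move. Otherwise some test $\sigma'$ satisfies
$$\sigma'(t)\le0<\frac\delta B\,W_0(s).$$
Then $y$ lies in a component for the ordering $(t,s)$ whose reading constraint is inactive, and $e=0$ is a move.

Let (5) hold. The only possibly nonzero entry of $\chi$ is $-\lambda_0$, in the coordinate $g$. None of the moves alters $g$, so Lemma 3.3 applies. The unit vector $d$ in the coordinate $g$ satisfies all plain constraints, and hence $-\lambda_0=\chi^Td\ge0$. Thus $\lambda_0=0$, and the lemma gives $\lambda=0$. This proves both GMFCQ and the absence of M-multipliers. □

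The multiplier half needs more work, since the solution of LOCALOPT must now appear in a dual variable. We use the standard linear relaxation $Z\subset[0,1]^w$ of the verifier. An AND gate $o$ with arguments $i,j$ gives the constraints
$$z_o\le z_i,\qquad z_o\le z_j,\qquad z_o\ge z_i+z_j-1.$$
A NOT gate gives $z_o=1-z_i$, and the output wire is fixed at $1$. Write
$$
\Theta=\{2z-\mathbf 1\mid z\in Z\}=\{\theta\mid M\theta\le a\}.
$$
This polytope is nonempty, because LOCALOPT has a solution.

**Lemma 3.7** *From any $\theta\in\Theta$ with $\|\theta\|_1\ge w-1$, one obtains a solution of* LOCALOPT *by rounding.*

**Proof.** The point $z=(\theta+\mathbf 1)/2$ has $\ell_1$-distance $(w-\|\theta\|_1)/2\le1/2$ from a nearest 0-1 vector. The constraints of $Z$ have coefficients in $\{0,\pm1\}$ and integer right-hand sides, so that vector also belongs to $Z$. It is an accepting computation of the verifier. □

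We again take two searchers, but each now has its own scale. Each also receives additional inputs $(\omega,u)\in\mathbb R\times\mathbb R^w$, called its *register*, and additional outputs $b\in\mathbb R^w$.

To define $b$, take a Boolean circuit that maps $(k_1,k_2)$ to the wire values of the verifier on $k_1$ if $k_1$ is a solution, and to those on $k_2$ otherwise. Extend it to a network, feed it with new copies of $\beta(x_1)$ and $\beta(x_2)$, apply $z\mapsto2z-\mathbf 1$, and homogenize. Exactness now includes the correct value of $b$. By Lemma 3.5(a), an exact searcher satisfies

$$
\|b\|\le g,\qquad\text{and}\qquad \rho_i\le\delta g\ \Longrightarrow\ b/g\in\Theta\cap\{-1,1\}^w. \tag{10}
$$

The purpose of the register is to receive a copy of $b$ through moves that never change $u$ faster than they increase $\omega$. Such moves cannot clear a register. A searcher therefore first increases its scale until the old content is negligible, then searches, and finally writes.

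Put
$$\gamma=\frac{\delta}{10},\qquad \varepsilon=\frac{\delta\gamma}{2(B+3)}.$$
The success tests are replaced by
$$
\sigma_i=\max\{\rho_i,\ \|u-b\|,\ \omega-g\}\qquad(i=1,2).
$$
The fault tests are those in (8) together with

$$
(B+1)g-v_i\quad(i=1,2),\qquad \frac{(1+\gamma)g\pm b_j}{\gamma}\quad(j=1,\dots,w). \tag{11}
$$

Finally, set
$$
W_3=(B+1)g+\omega,\qquad R=(1+3\gamma)g-(1-\gamma)\omega.
$$

The new block $\Sigma$ has five components for each ordering $(s,t)$ and each test $\sigma$. Superscripts indicate the searcher. All five impose the plain constraints
$$0\le x_1,x_2\le g,\qquad \|u\|\le\omega\le2g$$
on both searchers, and the reading constraint

$$
\sigma(s)\le\tfrac12\delta g^s+\varepsilon W(t). \tag{12}
$$

They differ as follows.

| Type | $W$ | Further plain constraints | Further reading constraints |
|---|---|---|---|
| $0$ | $W_0$ | $\gamma g^t\le g^s,\ \ \omega^t\le g^s$ | none |
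| $j\in\{1,2\}$ | $W_j$ | $\gamma g^t=g^s,\ \ \omega^t\le g^s$ | none |
| $(3,i)$, $i\in\{1,2\}$ | $W_3$ | $\gamma g^t=g^s$ | $\rho_i(t)\le\gamma(g^t+\omega^t)$ and $\Vert u^t-b^t\Vert\le R(t)$ |

Let $h=g^s+g^t$. Each component contains a point with $h>0$. To see this, take $g^s=1$, $g^t=1/\gamma$, and all other inputs zero. For $t$ take $v_i=g^t$, $q_i=0$ and $b=0$. For $s$ choose outputs with $\sigma(s)\le0$.

**Lemma 3.8** *Every $y\in\Sigma$ with $h(y)>0$ has a move $e$ whose entries satisfy $\|e_u\|\le e_\omega$ in both registers.*

**Proof.** Let $y$ lie in a component with ordering $(s,t)$ and test $\sigma$. Since $\gamma g^t\le g^s$, we have $g^s>0$. Symbols without a superscript or argument refer to $t$.

We first record when the searchers can exchange their roles:

$$
\text{if }\gamma g=g^s\text{ and some test has }\sigma'(t)\le\tfrac12\delta g,\text{ then }e=0\text{ is a move.} \tag{13}
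$$

Indeed, we then have $\gamma g^s\le g$, $\omega^s\le2g^s\le g$ and $W_0(s)>0$. So $y$ lies in the component of type $0$ with ordering $(t,s)$ and test $\sigma'$, and its reading constraint is inactive.

*Case 1: the type is $0$ and $\gamma g<g^s$.* Let $e$ increase $g$ at unit rate. This respects the plain constraints and increases $W_0$. The constraints of this component contain no output of $t$, so $e$ is a move.

*Case 2: the type is $(3,i)$.* From $R\ge0$ and $\gamma<1/5$ we obtain
$$\omega\le\frac{1+3\gamma}{1-\gamma}\,g\le(1+5\gamma)g<2g.$$
If $R=0$, then $u=b$ and $\rho_i\le3\gamma g$. Hence $\sigma_i(t)\le5\gamma g=\frac12\delta g$, and (13) applies.

If $R>0$, take $e_\omega=1$ and $e_{u_j}=\operatorname{sign}(b_j-u_j)$ in the register of $t$, with all other entries zero. This direction is tangent to the plain constraints and alters no input of any network. Written in the form $\psi\le0$, constraint (12) has derivative $-\varepsilon$ along $e$, and the constraint on $\rho_i$ has derivative $-\gamma$. If the last constraint is active, then $\|u-b\|=R>0$, and its derivative is $-1+(1-\gamma)=-\gamma$. Thus $e$ is a move.

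*Case 3: the type is $0$, $1$ or $2$, and $\gamma g=g^s$.* By (13), we may assume that all fault tests of $t$ are positive.

Suppose that $\rho_1,\rho_2>0$. Then $y$ lies in the component of type $j$ for which $W_j$ is largest among $W_0,W_1,W_2$. Lemma 3.5(b) provides a move, since $b^t$ does not occur in that component either.

Suppose instead that $\rho_i\le0$. Positivity of the tests (11) gives
$$W_0,W_1,W_2\le(B+1)g\le W_3,\qquad \|b\|\le(1+\gamma)g.$$
Since $\|u\|\le\omega\le g^s=\gamma g$, we get
$$\|u-b\|\le\omega+(1+\gamma)g\le R.$$
Hence $y$ also lies in the component of type $(3,i)$, and Case 2 applies. □

**Theorem 3.9** *Finding an M-multiplier of (2) is PLS-hard under the following assumptions: GMFCQ holds, the origin is a global minimizer, and all blocks but one are convex or equal to $\mathcal C$.*

**Proof.** We use the block $\Sigma$ just defined, which has $10(2w+9)$ components in $\mathbb R^{4w+16}$, and the constraints (3) of all networks. We add a variable $\tau$, which is to be minimized. For each searcher we add a vector variable $\pi$ and the linear constraints

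$$
u-M^T\pi=0,\qquad \pi\ge0,\qquad a^T\pi-(w-1)\omega-\tau\le0. \tag{14}
$$

This program can be written down in polynomial time.

We first show that the origin is a global minimizer. By (14), both registers of a feasible point satisfy

$$
\tau\ge\theta^Tu-(w-1)\omega\qquad\text{for all }\theta\in\Theta. \tag{15}
$$

If $h=0$, both registers vanish and $\tau\ge0$. Otherwise, consider a component containing the point, with ordering $(s,t)$ and test $\sigma$. Then $g^s>0$, and $s$ is exact. For every type we have
$$W(t)\le(B+3)g^t\le(B+3)g^s/\gamma,$$
so (12) gives $\sigma(s)\le\delta g^s$. By Lemmas 3.4(a) and 3.5(a) and by (10), every fault test of $s$ exceeds $\delta g^s$. Hence $\sigma=\sigma_i$ for some $i$. By (10), we may insert $\theta=b^s/g^s$ in (15), and we obtain
$$
\tau\ge w(1-\delta)g^s-(w-1)(1+\delta)g^s=\big(1-(2w-1)\delta\big)g^s>0.
$$

Now let (5) hold. For each searcher, denote the multipliers of the three constraints in (14) by $\vartheta$, $-\pi'$ and $\kappa$, where $\pi'\ge0$ and $\kappa\ge0$. The equations for $\pi$ and $\tau$ are

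$$
M\vartheta+\pi'=\kappa a,\qquad \kappa^s+\kappa^t=\lambda_0. \tag{16}
$$

Since $\Theta$ is nonempty and bounded, $\kappa=0$ implies $\vartheta=0$ and $\pi'=0$. The vector $\chi$ has the entries $(-(w-1)\kappa,\vartheta)$ in each register and vanishes elsewhere.

Suppose that

$$
\|\vartheta\|_1\le(w-1)\kappa\qquad\text{for both searchers.} \tag{17}
$$

Then every move from Lemma 3.8 has $\chi^Te\le0$, so Lemma 3.3 applies. Let $(s,t)$ be the ordering of the component it provides. The input vector $d$ with
$$g^s=1,\qquad g^t=1/\gamma,\qquad \omega^s=\omega^t=1$$
and all other entries zero satisfies the plain constraints of that component. Therefore $0\le\chi^Td=-(w-1)\lambda_0$, and so $\lambda_0=0$.

An M-multiplier has $\lambda_0=1$ and must consequently violate (17) for one searcher. For that searcher, $\kappa>0$. By (16), the vector $\theta=\vartheta/\kappa$ belongs to $\Theta$, and $\|\theta\|_1>w-1$. Lemma 3.7 turns it into a solution of LOCALOPT.

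Finally, let $\lambda_0=0$. By (16), all multipliers of (14) vanish, so $\chi=0$. Lemma 3.3 then gives $\lambda=0$, which is GMFCQ. □

**Corollary 3.10** M-ALTERNATIVE *is PLS-complete.*

**Proof.** Combine Proposition 3.1 with either Theorem 3.6 or Theorem 3.9. □

The product form of $\Lambda$ matters here. With a single explicitly given block, the method of Proposition 3.1 visits each component at most once and runs in polynomial time.

## 4 Application to MPECs

Let $\Gamma$ be a graph on the rows of a matrix $G$, and consider the program

$$
\begin{array}{ll}
\text{minimize} & c^Tz\\
\text{subject to} & Ez=0,\quad Gz\ge0,\\
& (Gz)_i(Gz)_j=0\quad\text{for all edges }ij\text{ of }\Gamma.
\end{array} \tag{18}
$$

The graph $\Gamma$ is called the *conflict graph*, see [6]. If its edges are pairwise disjoint, (18) is the linearization of a standard MPEC. In general, a function may take part in several complementarity conditions.

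Put
$$\Delta(\Gamma)=\{u\ge0\mid u_iu_j=0\text{ for all edges }ij\}.$$
This set is the product of the corresponding sets for the connected components of $\Gamma$. If these have bounded size, then (18) is a program (2) whose description has polynomial length. We understand M-stationarity and GMFCQ in this sense.

**Theorem 4.1** *There is a constant $n_0$ such that* M-ALTERNATIVE *is PLS-complete for programs (18) whose conflict graph has connected components with at most $n_0$ vertices. For these programs, finding a descent direction is PLS-hard even if GMFCQ holds and the origin is not M-stationary.*

**Proof.** Membership follows from Proposition 3.1. For hardness, take the block $\Sigma\subset\mathbb R^{13}$ of Theorem 3.6. Each of its 42 components is given by at most 16 linear inequalities.

The corresponding hyperplanes, together with the coordinate hyperplanes, partition $\mathbb R^{13}$ into a bounded number of relatively open cones with pointed closures. The set $\Sigma$ is a union of such cells. By linear programming, choose a rational point in each nonzero cell contained in $\Sigma$, and let these points be the columns of a matrix $\Pi$.

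Join two cells by an edge of $\Gamma_0$ if neither lies in the closure of the other. The supports of vectors in $\Delta(\Gamma_0)$ are then exactly the chains of cells. The cones spanned by the chosen points along chains form a barycentric subdivision, which is a simplicial fan with support $\Sigma$, cf. [4]. Hence $u\mapsto\Pi u$ is a homeomorphism from $\Delta(\Gamma_0)$ onto $\Sigma$.

In the program of Theorem 3.6, replace the constraint $y\in\Sigma$ by
$$y-\Pi u=0,\qquad u\in\Delta(\Gamma_0).$$
The result has the form (18), and its conflict graph consists of $\Gamma_0$ and disjoint edges. Its descent directions project to those of the original program.

Consider a solution of (5) for the new program, with multipliers $\mu$ and $\mu'$ for the two new constraints. The equation for $u$ gives $\mu'=\Pi^T\mu$. By (1), some $u$ locally maximizes $\mu^T\Pi(\cdot)$ on $\Delta(\Gamma_0)$. Then $\Pi u$ locally maximizes $\mu^T(\cdot)$ on $\Sigma$, so $\mu\in N_\Sigma(0)$. Dropping $\mu'$ therefore leaves a solution of (5) for the original program. That solution is zero by the proof of Theorem 3.6, and hence $\mu'=0$ as well. □

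Without overlaps, a fixed point argument is available. Harder [10] used one for complementarity constraints and asked how far it extends to disjunctive programs. We give a version for arbitrary disjunctions with two terms.

We need the following fact [3, Proposition 2.2]. Suppose that a map $\Phi:[0,1]^p\to[0,1]^p$ is computable in polynomial time and has a Lipschitz constant of polynomial encoding length. Then finding $t$ with $\|\Phi(t)-t\|\le\epsilon$, for $\epsilon>0$ given in binary, belongs to PPAD.

**Theorem 4.2** *For programs (2) in which every block has at most two components,* M-ALTERNATIVE *belongs to PPAD ∩ PLS. In particular, this holds for linearizations of standard MPECs.*

**Proof.** By Proposition 3.1, only membership in PPAD remains. Write $\Lambda_i=K_i^0\cup K_i^1$, allowing $K_i^0=K_i^1$. For $\alpha\in\{0,1\}^p$, a fixed linear programming algorithm finds either a descent direction with $Az\in\prod_iK_i^{\alpha_i}$, or a vector
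$$\lambda^\alpha\in\prod_i(K_i^{\alpha_i})^\circ\quad\text{with}\quad c+A^T\lambda^\alpha=0.$$
In the first case, put $\lambda^\alpha=0$. There is an a priori bound $L\ge1$ of polynomial length with $\|\lambda^\alpha\|\le L$ for all $\alpha$.

For $t\in[0,1]^p$ and $r\in[0,1]$, let $\alpha_i(t,r)=1$ if $t_i>r$, and $\alpha_i(t,r)=0$ otherwise. Define
$$\lambda(t)=\int_0^1\lambda^{\alpha(t,r)}\,dr.$$
This is a convex combination of at most $p+1$ vectors, and it is $2pL$-Lipschitz in $t$. The vectors with $\alpha_i=1$ have total weight $t_i$. Writing $d_i^j(\lambda)$ for the distance from $\lambda_i$ to $(K_i^j)^\circ$, we therefore have

$$
d_i^0(\lambda(t))\le Lt_i,\qquad d_i^1(\lambda(t))\le L(1-t_i),\qquad \lambda_i(t)\in(K_i^0\cap K_i^1)^\circ. \tag{19}
$$

Let $\eta>0$ be a number of polynomial length, to be fixed below. Let $\Phi_i(t)$ be the projection of $t_i+\eta-d_i^0(\lambda(t))$ onto $[0,1]$. By the fact quoted above, it suffices to recover a solution from any $t$ with $\|\Phi(t)-t\|\le\eta/(4L)$.

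If some $\alpha$ with positive weight in $\lambda(t)$ produced a descent direction, we return it. Otherwise $c+A^T\lambda(t)=0$. The number $t_i+\eta-d_i^0(\lambda(t))$ cannot be negative, since then $t_i\le\eta/(4L)$, and (19) would give $d_i^0(\lambda(t))\le\eta/4$. Two cases remain for each $i$.

(I) This number exceeds $1$. Then $d_i^0(\lambda(t))<\eta$, and (19) gives $d_i^1(\lambda(t))\le\eta/4$. Put $y_i=0$.

(II) It lies in $[0,1]$. Then $0<d_i^0(\lambda(t))\le2\eta$. Compute a vertex $y_i$ of $\{y\in K_i^0\mid\|y\|\le1\}$ with $\lambda_i(t)^Ty_i>0$. By (19), $y_i\notin K_i^1$.

Now minimize $r$ over $(\lambda,r)$ subject to
$$
\begin{aligned}
&c+A^T\lambda=0, && d_i^0(\lambda)\le r\quad\text{for all }i,\\
&d_i^1(\lambda)\le r\quad\text{in case (I)}, && \lambda_i^Ty_i\ge0\quad\text{in case (II)}.
\end{aligned}
$$
This can be written as a linear program whose length is polynomially bounded independently of $\eta$ and $t$. We may thus fix $\eta$ in advance so that its optimal value is either zero or greater than $2\eta$. The pair $(\lambda(t),2\eta)$ is feasible, so the optimal value is zero.

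Let $\lambda$ be optimal. In case (I), $\lambda_i\in(K_i^0)^\circ\cap(K_i^1)^\circ$. In case (II), $\lambda_i\in(K_i^0)^\circ\cap y_i^\perp$. By (1), $\lambda_i\in\hat N_{\Lambda_i}(y_i)$ in both cases, so $(\lambda,y)$ is a solution. □

The class PPAD ∩ PLS equals CLS [5]. Theorem 4.2 also limits what can be achieved by rewriting disjunctions as complementarity constraints.

**Corollary 4.3** *Unless PLS ⊆ PPAD, there is no polynomial-time transformation of programs (2) into programs (18) with pairwise disjoint edges such that every solution of* M-ALTERNATIVE *for the new program yields one for the original program in polynomial time.*

**Proof.** By Corollary 3.10 and Theorem 4.2, such a transformation would place a PLS-complete problem in PPAD. □

## 5 Final Remarks

For products of polyhedral disjunctions, making the M-stationarity theorem of [7] constructive is exactly as hard as general local search. It does not help to know in advance which side of the alternative holds, or to assume GMFCQ.

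Our reductions concern exact solutions and use coefficients of exponential magnitude. They do not rule out fast methods for well-conditioned programs or for approximate multipliers.

Three questions remain open. We do not know whether the problem for standard MPECs is complete for CLS. We do not know the least number of components per block that gives PLS-hardness, although it lies between 3 and 42 unless PLS ⊆ PPAD. Finally, the distinguished block in Theorem 3.9 grows with the instance, and we do not know whether multipliers at a known minimizer remain PLS-hard to compute when all nonconvex blocks have bounded size.
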